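# Removing the Error Floor of Approximate Markov States in LLM Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Xie (2026) analyze RL post-training with a learned state transition model. Their suboptimality bound contains a statistical term $H\sqrt{C}\,\varepsilon_{\sf stat}$ and a bias $2H^3\varepsilon_{\mathcal P}$. Here $H$ is the horizon, $C$ measures coverage of Markov states, $\varepsilon_{\sf stat}$ is the advantage estimation error, and $\varepsilon_{\mathcal P}$ is the transition error. We show that an action-sequence learner can keep the benefit of Markov coverage and remove the bias. Our algorithm uses estimated states only to propose splices between rollouts. Its suboptimality vanishes with $\varepsilon_{\sf stat}$ for every value of $\varepsilon_{\mathcal P}$, and it needs coverage only from the base policy. When a deterministic optimal policy is covered on each prompt with worst-case ratio $C$, we determine the minimax suboptimality for small $\varepsilon_{\sf stat}$, up to universal constants:
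$$\sqrt{HC+\min\{1,H\varepsilon_{\mathcal P}\}\,(HC)^2}\;\varepsilon_{\sf stat}.$$
In this setting, exact Markov states improve the error amplification by precisely a square root, from $HC$ to $\sqrt{HC}$.

## 1 Introduction

In reinforcement learning (RL) for large language models (LLMs), the policy usually conditions on all of its previous actions. The resulting guarantees depend on the coverage of entire action sequences, which can deteriorate exponentially with the horizon. Yuan and Xie (2026) propose to condition on a Markov state predicted by a transition model. For deterministic environments, their main guarantee (their Proposition 2) is
$$J(\pi^\star)-\max_tJ(\pi^{(t)})\le H\varepsilon_{\sf opt}+H\sqrt{\max_t C_2(\pi^{(t)})}\,\varepsilon_{\sf stat}+2H^3\varepsilon_{\mathcal P},\tag{1}$$
where $C_2(\pi)$ is the second-moment state-action coverage of $\pi^\star$ by $\pi$.

This guarantee has two costs. The last term remains however long one trains, and makes the bound vacuous once $\varepsilon_{\mathcal P}\ge 1/(2H^2)$. In addition, every iterate must cover $\pi^\star$. Their action-sequence guarantee (their Proposition 1) has no bias, but it returns to sequence-level coverage. One therefore appears to face a choice between a bias and an exponential coefficient.

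In this paper, we show that this choice is unnecessary. Two prefixes that reach the same state have the same continuation values, whether or not the learner can recognize that state. The learner can move continuations between prefixes and check the result with an advantage estimator. A good transition model makes this search more selective, and a bad one cannot prevent it. Our contributions are the following.

- **A guarantee without bias.** We bound suboptimality in terms of the base policy's Markov coverage. The transition error enters only through a factor multiplying $\varepsilon_{\sf stat}$ (Theorem 1).
- **The optimal rate.** Under per-prompt coverage of a deterministic comparator, we also reduce the exact-state term from $H\sqrt C$ to $\sqrt{HC}$ (Theorem 2).
- **Matching lower bounds.** For small $\varepsilon_{\sf stat}$, this rate is optimal in all four parameters (Theorem 3). Some interaction between transition error and coverage is unavoidable (Theorem 4).

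Together, these results show that an inaccurate state model can be compensated by more accurate advantage estimates, and they quantify the accuracy required.

## 2 Preliminaries

### 2.1 Deterministic MDPs and Action-Sequence Policies

We consider finite layers $\mathcal S_1,\dots,\mathcal S_H$ with $H\ge2$, a finite action set with $|\mathcal A|\ge2$, deterministic transitions $\mathcal P$, and rewards $r(s,a)\in[0,1]$. The initial state is a prompt $x\sim\rho$.

A *prefix* at layer $h$ is a tuple $p=(x,a_{1:h-1})$, and $s(p)$ denotes the state it reaches. For a suffix $u=a_{h:H}$, let $G(s,u)\in[0,H]$ be the reward collected by playing $u$ from $s$. The return of a full response $\tau$ is $R(x,\tau)=G(x,\tau)$. A *completion rule* at layer $h$ maps each prefix to a suffix.

An action-sequence policy $\pi(\cdot\mid p)$ has value $J(\pi)=\mathbb E_\pi R$ and advantage
$$A^\pi(p,a)=\mathbb E_\pi[R\mid p,a]-\mathbb E_\pi[R\mid p].$$
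The learner does not observe states after the prompt. It has a layer-preserving transition model $\widehat{\mathcal P}$, and iterating this model along $p$ gives the estimated state $\widehat s(p)$.

### 2.2 Coverage

The learner knows $\rho$ and a base action-sequence policy $\mu$. We write $\mu_h$ for the law of its layer-$h$ prefix and $\|\cdot\|_h$ for the $L^2(\mu_h)$ norm. The comparator $\pi^\star$ may be any Markov policy. Let $d^\mu$ and $d^\star$ be the occupancies of true states and state-action pairs, and let $w(s,a)=d^\star(s,a)/d^\mu(s,a)$.

The learner may group prompts into *contexts* $c(x)$. We append the context to both the true and the estimated state, and write $\rho(c)$ for its probability. A constant $c$ gives the occupancies of Yuan and Xie, while $c(x)=x$ measures coverage separately on each prompt. The two choices give the same $w$ when different prompts share no states. Define
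$$C_2=\max_h\mathbb E_{\pi^\star}[w(s_h,a_h)],\qquad C_\infty=\max_{s,a}w(s,a),$$
$$D=\max_{2\le h\le H}\ \max_{j\in\{h-1,h\}}\mathbb E_{\pi^\star}\!\left[\frac{w(s_j,a_j)}{d^\mu(s_h\mid c)}\right],\qquad W=\max_{2\le h\le H}\mathbb E_c\big|\{s\in\mathcal S_h:d^\star(s\mid c)>0\}\big|.$$

For constant $c$, $C_2$ is the coefficient in (1) evaluated at $\mu$. We assume $C_2<\infty$, which makes all four quantities finite. We call $W$ the *width* of the comparator. It equals $1$ when $\pi^\star$ is deterministic and $c(x)=x$. Since $d^\star(s\mid c)\le C_\infty d^\mu(s\mid c)$,
$$D\le C_\infty^2W.\tag{2}$$

## 3 Using Markov States as Advice

### 3.1 Limits of Acting on Estimated States

No analysis can remove the bias for policies of the form $\pi(\cdot\mid\widehat s)$. Take two equally likely prompts, each of which rewards its own action at every step. Independently at each layer, with probability $\varepsilon_{\mathcal P}$, let the model send both prompts to a common absorbing blank state. From then on the policy loses $1/2$ per step. Its total loss is $\Omega(H\min\{1,H\varepsilon_{\mathcal P}\})$, even with exact advantages. We therefore let the policy retain its history.

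### 3.2 A Didactic Example

Let $H=2$, with $n$ left actions $\mathsf L_i$ and $n$ right actions $\mathsf R_j$. At the first step, a left action earns $1$ and leads to a dead end. The action $\mathsf R_j$ earns $0$ and leads to a state in which only $\mathsf R_j$ earns $1$. There is one hidden exception: $\mathsf L_\alpha$ leads to the same state as $\mathsf R_\beta$.

The base policy picks a uniform action and repeats it, so it always earns $1$. The response $(\mathsf L_\alpha,\mathsf R_\beta)$ earns $2$. It has probability zero under $\mu$, although its Markov coverage is $C_\infty=2n$.

An exact model reveals $(\alpha,\beta)$. Without a model, splicing two independent base rollouts finds this pair with probability $1/(4n^2)$. State information thus changes how often a useful splice is proposed.

### 3.3 Splicing in LLM Post-Training

As in the protocol of Yuan and Xie, the learner repeatedly submits a policy and receives an estimate of its advantage. We call the estimator the *critic*. Our algorithm uses two subroutines.

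**Compare.** Given completion rules $u,v$ at layer $h$, we estimate
$$g(p)=G(s(p),u(p))-G(s(p),v(p)).$$
Submit the policy that follows $\mu$ up to layer $h$ and then plays $u(p)$ or $v(p)$ with equal probability. If their first actions differ, subtract the estimated advantages of these two actions. Where the first actions agree, use two calls to compare each suffix with a third suffix that starts differently. Clip the result $\widehat g$ to $[-H,H]$.

**Select.** The input is a proposal distribution $\nu(\cdot\mid p)$ over suffixes. Start from any completion rule $v^{(1)}$. For $t=1,\dots,T$, where $T=\lceil H^2/\varepsilon_{\sf stat}^2\rceil$:

1. Draw $u^{(t)}(p)\sim\nu(\cdot\mid p)$ for each $p$, and let $\widehat g_t=\mathsf{Compare}(u^{(t)},v^{(t)})$.
2. Set $v^{(t+1)}(p)=u^{(t)}(p)$ with probability $\widehat g_t(p)_+/H$. Otherwise keep $v^{(t)}(p)$.

Return $v^{(t)}$ for a uniformly random $t\le T$.

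Proposals are taken from *donor* prefixes, drawn from
$$\Lambda_h(\cdot\mid p)=\tfrac12\mu_h\big(\cdot\mid\widehat s=\widehat s(p)\big)+\tfrac12\mu_h\big(\cdot\mid c=c(p)\big).$$
The first component trusts the model, and the second ignores it.

**Algorithm 1 (Splicing).** Let $v_{H+1}$ return the empty suffix. For $h=H,\dots,1$:

1. Let $y_h$ be the output of Select for the following proposal: draw $p'\sim\Lambda_h(\cdot\mid p)$ and $a\sim\mu(\cdot\mid p')$, and propose $(a,v_{h+1}(p',a))$.
2. Let $v_h$ be the output of Select for the following proposal: draw $p'\sim\Lambda_h(\cdot\mid p)$, and propose $y_h(p')$.

Return the policy $\widehat\pi$ that answers $x$ with $y_1(x)$.

Step 1 finds good continuations for the typical prefixes reaching a state. Step 2 transfers them to prefixes that enter the same state through a rare action.

## 4 Theoretical Analysis

We use two of the assumptions of Yuan and Xie, the first in its action-sequence form. We need no assumption on optimization error.

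**Assumption 1 (Critic accuracy).** For every submitted policy $\pi$ and every $h$, the critic's reply satisfies
$$\mathbb E_\pi\big[(\widehat A^\pi-A^\pi)^2(x,a_{1:h})\big]\le\varepsilon_{\sf stat}^2,$$
where $\varepsilon_{\sf stat}>0$. The reply may otherwise depend arbitrarily on the past.

**Assumption 2 (Model accuracy).** The model is a random function with $\Pr[\widehat{\mathcal P}(s,a)\ne\mathcal P(s,a)]\le\varepsilon_{\mathcal P}$ for each $(s,a)$. The environment, $\mu$ and $\pi^\star$ are fixed before it is drawn.

Errors at different pairs may be arbitrarily correlated. A model that samples a fresh answer on each call is covered by caching its answers. Throughout, we write
$$\varepsilon=\varepsilon_{\sf stat},\qquad q=\min\{1,H\varepsilon_{\mathcal P}\},\qquad \mathsf{Gap}=J(\pi^\star)-\mathbb EJ(\widehat\pi),$$
where the expectation is over the model and the learning process.

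**Theorem 1 (Performance guarantee of splicing).** *Under Assumptions 1 and 2, Algorithm 1 makes at most $4H\lceil H^2/\varepsilon^2\rceil$ critic calls and satisfies all of the following:*
$$\begin{aligned}
\text{(a)}\quad&\mathsf{Gap}\le24H\sqrt{C_2+5qD}\;\varepsilon,\\
\text{(b)}\quad&\mathsf{Gap}\le24H\sqrt{C_2}\;\varepsilon+21H^{3/2}(qW)^{1/4}\sqrt{C_2\,\varepsilon},\\
\text{(c)}\quad&\mathsf{Gap}\le24H\sqrt{C_2+qC_\infty^2}\;\varepsilon+8H^3\varepsilon_{\mathcal P}.
\end{aligned}$$

The algorithm needs no knowledge of $\varepsilon_{\mathcal P}$ or of the coverage coefficients. Bounds (a) and (b) vanish with $\varepsilon$ even if the model is always wrong. Bound (b) involves only the coefficient of (1) and the width, which is at most the number of states per layer. It is therefore polynomial in the compact-state regime that motivates (1). Bound (c) does not involve the width, and it recovers the form of (1) when $qC_\infty^2\le C_2$.

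If the base policy itself reads $\widehat s$, one can condition on the model and apply (a) or (b) with $q=1$.

For a deterministic comparator, we can also improve the exact-state term.

**Theorem 2 (Optimal rate).** *Suppose Assumptions 1 and 2 hold, $c(x)=x$, $\pi^\star$ is deterministic, and $C_\infty\le C$ for a known $C$. There is an algorithm that makes $O(H\lceil H^2/\varepsilon^2\rceil+HC)$ critic calls and achieves*
$$\mathsf{Gap}\le\big(20\sqrt{HC}+64\,HC\sqrt q\big)\,\varepsilon.$$

Our lower bounds allow the learner to read the entire model and to use unlimited computation. Its budget of critic calls may be any finite number that does not depend on the number of prompts. Both algorithms above meet this condition. In the hard instances, different prompts share no states, $c(x)=x$, and $\pi^\star$ is optimal.

**Theorem 3 (Lower bound).** *There is a universal $c_0>0$ with the following property. Let $H\ge3$, $C\ge4$, $\varepsilon>0$ and $\varepsilon_{\mathcal P}\in[0,1]$, and let $W\ge1$ be an integer. For every learner, some instance satisfying Assumptions 1 and 2, with $C_\infty\le C$ and width at most $W$, has*
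$$\mathsf{Gap}\ge c_0\Big(\min\{H,\sqrt{HC}\,\varepsilon\}+H\min\{q,\ C\sqrt{qW}\,\varepsilon\}\Big).$$
*For $W=1$, the comparator is deterministic.*

Consequently, the minimax gap in the setting of Theorem 2 is
$$\Theta\Big(\min\Big\{H,\ \sqrt{HC+q(HC)^2}\;\varepsilon\Big\}\Big)\tag{3}$$
whenever $\varepsilon\le\sqrt q/C$. It also equals (3) for every $\varepsilon$ if $q\le1/(HC)$ or $q=1$. As $\varepsilon\to0$, a model is as good as exact states if and only if $\varepsilon_{\mathcal P}=O(1/(H^2C))$. By (2), Theorem 3 also shows that the term $H\sqrt{qD}\,\varepsilon$ in Theorem 1(a) is tight for every width.

One might hope to drop the term $qC_\infty^2$ from Theorem 1(c). This is impossible.

**Theorem 4 (Transition error interacts with coverage).** *Let $\varepsilon_{\mathcal P}\in(0,1]$ and $\zeta>0$. For every learner, some instance satisfying Assumptions 1 and 2 has $H=2$, $W=1$, $\sqrt{C_\infty}\,\varepsilon\le\zeta$ and $\mathsf{Gap}\ge1/2$.*

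The proofs are given in Appendix B.

**Scope.** Theorem 4 does not contradict (1). That bound assumes coverage by every iterate and a critic that is accurate for the advantage of the *estimated* state. Our critic, like the one in Yuan and Xie's Proposition 1, is accurate for the history actually played. The hypotheses differ in this respect, and our bounds are not numerically smaller than (1) for all parameter values. We count critic calls and do not bound running time. We also leave open the exact minimax gap when $1/(HC)<q<\min\{1,C^2\varepsilon^2\}$.

## 5 Conclusion

Markov coverage can be exploited without trusting a state model. When the model only proposes continuations, its errors increase the required critic accuracy but leave no error floor. For deterministic comparators covered on each prompt, (3) gives the exact cost. Natural next questions are the remaining parameter regime and stochastic transitions, where a fixed suffix no longer describes an optimal continuation.

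# Appendix

## A Related Work

**Imperfect Models and Advice.** The closest work is Yuan and Xie (2026), whose environment and error models we use. Simulation-lemma arguments (Kearns and Singh, 2002) control the loss from trusting a model, but they leave an additive bias. Feng et al. (2019) and Golowich and Moitra (2021) use approximate models or values as advice when states are observed. Liu et al. (2022) use an approximate latent simulator together with informative observations. We know of no earlier matching upper and lower bounds on the joint effect of state-tracking error and critic error.

**Coverage in Post-Training.** Jia et al. (2025), Chen et al. (2025), and Ren and Xie (2026) obtain guarantees from outcome feedback under state-action coverage, with the true states observed. Huang et al. (2025) characterize the square-root dependence on coverage when selecting one response with an imperfect reward model. Our Lemma 2 plays that role at each prefix.

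Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) prove barriers imposed by the base model, and we do not circumvent them. If all reward arrives at the last step, Cauchy–Schwarz gives $J(\mu)\ge J(\pi^\star)^2/C_2$. Good Markov coverage then already implies a nontrivial base success rate.

**Resets and Splicing.** Our backward pass follows Bagnell et al. (2003), and Select is a conservative improvement procedure in the spirit of Kakade and Langford (2002). Testing suffixes on representative prefixes goes back to automata learning (Angluin, 1981, 1987). Krishnamurthy et al. (2025) use test policies in Block MDPs under pushforward concentrability and hybrid resets, and Li (2026) proves lower bounds for policy learning with ordinary resets. We require coverage of one policy and never identify the states. Hazan and Wolf (2026) splice sampled robot action sequences where their poses match.

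**Optimal Design and Statistical Queries.** The exact-state part of Theorem 2 applies the design principle of Kiefer and Wolfowitz (1960), as used under misspecification by Lattimore et al. (2020). Lemma 3 is a known exchange argument for volumetric spanners (see Bhaskara et al., 2023). Lemma 4 adapts the null-answer method for statistical queries (Kearns, 1998).

## B Theoretical Analysis of Splicing

### B.1 Proof of Theorem 1

We use two lemmas, which are proved in Appendix B.4. Both hold conditionally on the model and on all earlier steps.

**Lemma 1 (Comparison).** *Compare uses at most two calls, and $\|\widehat g-g\|_h\le4\varepsilon$.*

**Lemma 2 (Selection).** *Let $v$ be the output of Select with proposal $\nu$, and define $e\ge0$ by*
$$e(p)^2=\mathbb E_{u\sim\nu(\cdot\mid p)}\big(G(s(p),u)-G(s(p),v(p))\big)_+^2.$$
*Then $\mathbb E\|e\|_h^2\le18\varepsilon^2$.*

Algorithm 1 runs Select $2H$ times, which gives the stated number of calls. Below we consider only prefixes in the support of $\mu$, and only states and pairs visited by $\pi^\star$.

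**Step 1: Witness sets.** Call a prefix *tracked* if the model is correct on every true transition along it. A tracked prefix satisfies $\widehat s(p)=s(p)$, and so do its initial segments. By a union bound, any fixed prefix is untracked with probability at most $q$.

For a state $s$, let $F_s$ be the set of prefixes reaching $s$. For a pair $f=(s,a)$, let $F_f=\{(p,a):p\in F_s\}$. Their masses under $\mu$ are $d^\mu(s)$ and $d^\mu(f)$.

Call such a set $F$ *clean* if its tracked elements carry at least half its mass. Let $F'$ be the tracked part of $F$ when $F$ is clean, and let $F'=F$ otherwise. Then $\mu(F')\ge\mu(F)/2$ always holds. By Markov's inequality, $F$ is unclean with probability at most $2q$. For $s\in\mathcal S_h$ and $f=(s,a)$, define
$$\bar V(s)=\mathbb E_\mu[G(s,y_h(p))\mid p\in F_s'],\qquad \bar Q(f)=\mathbb E_\mu[G(s,(a,v_{h+1}(p)))\mid p\in F_f'].$$

**Step 2: Decomposition.** A *link* $\ell=(f,s)$ consists of a pair $f$ and a state $s$ that $f$ either leaves or enters. Define
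$$\delta_\ell=\begin{cases}\bar Q(f)-\bar V(s)&\text{if $f$ leaves $s$},\\ r(f)+\bar V(s)-\bar Q(f)&\text{if $f$ enters $s$}.\end{cases}$$
In both cases $\delta_\ell\le H$. Grouping links by type and layer gives $2H-1$ *classes*, and $\sum_\ell d^\star(f)=1$ within each class.

We have $\bar Q(f)=r(f)$ in the last layer and $\bar V(x)=R(x,y_1(x))$ in the first. Along a trajectory, the $\delta_\ell$ therefore telescope to its return minus $R(x,y_1(x))$. Hence
$$J(\pi^\star)-J(\widehat\pi)=\sum_\ell d^\star(f)\,\delta_\ell.\tag{4}$$
The same identity holds when both sides are restricted to any set of contexts.

**Step 3: Donor probabilities.** Call $\ell=(f,s)$ *clean* if $s\in\mathcal S_1$, or if $F_f$ and $F_s$ are both clean. Let $\eta(s)$ be the mass of untracked prefixes with estimated state $s$. With $c$ the context of $s$, set
$$Y_\ell=\frac{\eta(s)+\rho(c)\mathbf 1[\ell\text{ unclean}]}{d^\mu(s)},\qquad M_\ell=d^\mu(s)(1+Y_\ell).$$
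We have $\mathbb E\eta(s)\le q\rho(c)$ and $\Pr[\ell\text{ unclean}]\le4q$. It follows that
$$\mathbb EY_\ell\le\frac{5q}{d^\mu(s\mid c)},\qquad\text{and}\qquad Y_\ell=0\ \text{ if }s\in\mathcal S_1.\tag{5}$$

Let $p,p'\in F_s$, and suppose both are tracked if $\ell$ is clean. Then
$$\Lambda_h(p'\mid p)\ge\frac{\mu_h(p')}{2M_\ell}.\tag{6}$$
For a clean link, this follows from the first component of $\Lambda_h$, because $\mu_h(\widehat s=s)\le d^\mu(s)+\eta(s)$. For an unclean link, it follows from the second component, because $M_\ell\ge\rho(c)$.

**Step 4: The main inequality.** Let $\mathcal U$ be a subset of one class, possibly depending on the model. We claim that
$$\mathbb E\sum_{\ell\in\mathcal U}d^\star(f)\delta_\ell\le12\varepsilon\Big(\mathbb E\sum_{\ell\in\mathcal U}d^\star(f)w(f)(1+Y_\ell)\Big)^{1/2}.\tag{7}$$

Let $h$ be the layer of the states $s$ in this class. Let $e$ be the function from Lemma 2, taken for $y_h$ if the links are leaving and for $v_h$ if they are entering. Write $\mathcal E(F)=\sum_{p\in F}\mu_h(p)e(p)^2$. By Jensen's inequality,
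$$\mathbb E_\mu[e\mid F']\le\sqrt{2\mathcal E(F)/\mu(F)}.\tag{8}$$

*Leaving links.* Fix $s$ and $p\in F_s'$. Sums in this paragraph run over the links of $\mathcal U$ at $s$. The proposal at $p$ is generated by a donor $(p',a)$ with law $\lambda(p',a)=\Lambda_h(p'\mid p)\mu(a\mid p')$. Consider the measure $\gamma=\sum_\ell d^\star(f)\,\mu(\cdot\mid F_f')$ on donors. The sets $F_f'$ are disjoint, so (6) gives
$$\sum_{p',a}\frac{\gamma(p',a)^2}{\lambda(p',a)}\le\sum_\ell d^\star(f)^2\frac{2M_\ell}{\mu(F_f')}\le4\sum_\ell d^\star(f)w(f)M_\ell.$$
The prefix $p$ and these donor prefixes $p'$ have the same true state. Suffixes proposed from $F_f'$ therefore have mean value $\bar Q(f)$ when played after $p$. By Cauchy–Schwarz,
$$\sum_\ell d^\star(f)\big(\bar Q(f)-G(s,y_h(p))\big)\le e(p)\Big(4\sum_\ell d^\star(f)w(f)M_\ell\Big)^{1/2}.$$
Averaging over $p\in F_s'$ and using (8), we obtain
$$\sum_\ell d^\star(f)\delta_\ell\le\Big(8\,\mathcal E(F_s)\sum_\ell d^\star(f)w(f)(1+Y_\ell)\Big)^{1/2}.$$

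*Entering links.* Fix $\ell=(f,s)$ and $p\in F_f'$. The same argument with $\gamma=\mu_h(\cdot\mid F_s')$ gives
$$\bar V(s)-G(s,v_h(p))\le e(p)\sqrt{4(1+Y_\ell)}.$$
The left side averages to $\delta_\ell$ over $F_f'$. By (8),
$$d^\star(f)\delta_\ell\le\big(8\,\mathcal E(F_f)\,d^\star(f)w(f)(1+Y_\ell)\big)^{1/2}.$$

The sets $F_s$ in the first case are disjoint, and so are the sets $F_f$ in the second. Summing with Cauchy–Schwarz gives, in both cases,
$$\sum_{\ell\in\mathcal U}d^\star(f)\delta_\ell\le\|e\|_h\Big(8\sum_{\ell\in\mathcal U}d^\star(f)w(f)(1+Y_\ell)\Big)^{1/2}.$$
Take expectations, and apply Cauchy–Schwarz and Lemma 2. Since $\sqrt{8\cdot18}=12$, this proves (7).

**Step 5: The three bounds.** For (a), apply (7) to each entire class. By (5), each class contributes at most $12\varepsilon\sqrt{C_2+5qD}$ to the expectation of (4).

For (b), fix $t>0$, and call $s\notin\mathcal S_1$ *rare* if $d^\mu(s\mid c)<t$. In each layer, the rare states visited by $\pi^\star$ have $\mu$-mass at most $Wt$. By Cauchy–Schwarz, their $\pi^\star$-mass is at most $\sqrt{C_2Wt}$. Use $\delta_\ell\le H$ for links at rare states, and use (5) and (7) for the others:
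$$\mathsf{Gap}\le24H\varepsilon\big(\sqrt{C_2}+\sqrt{5qC_2/t}\big)+2H^2\sqrt{C_2Wt}.$$
Taking the infimum over $t$ proves (b), since $2(48\sqrt5)^{1/2}\le21$.

For (c), use $\delta_\ell\le H$ for unclean links. In expectation they contribute at most $2H\cdot H\cdot4q\le8H^3\varepsilon_{\mathcal P}$. Over the clean links of one class,
$$\sum_\ell d^\star(f)w(f)Y_\ell\le C_\infty\sum_{s\in\mathcal S_h}\frac{d^\star(s)}{d^\mu(s)}\eta(s)\le C_\infty^2\sum_{s\in\mathcal S_h}\eta(s).$$
The last sum has expectation at most $q$, so (7) completes the proof. ∎

### B.2 Proof of Theorem 2

**Lemma 3 (Design).** *Every nonempty finite set $\Phi\subset\mathbb R^d$ contains vectors $\phi_1,\dots,\phi_{2d}$, with repetitions allowed, such that $\langle\theta,\phi\rangle^2\le\sum_i\langle\theta,\phi_i\rangle^2$ for all $\theta\in\mathbb R^d$ and $\phi\in\Phi$.*

We construct a second response that trusts the model, and then choose between it and the output of Algorithm 1.

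**Step 1: A reliable subgraph.** For a prompt $x$, call a layer-$h$ pair $(z,a)$ *heavy* if
$$\Pr_\mu[\widehat s_h=z,\ a_h=a\mid x]\ge\frac1{2C},$$
with the model held fixed. There are at most $d=\lfloor2HC\rfloor$ heavy pairs. Call a response $\tau$ *admissible* if all of its pairs $(\widehat s_h,a_h)$ are heavy, and let $\phi_x(\tau)\in\{0,1\}^d$ indicate those pairs. The learner can compute these objects.

Let $\mathcal B$ be the set of prompts on which untracked responses have $\mu$-probability at least $1/(2C)$. By Markov's inequality, $\mathbb E\rho(\mathcal B)\le2Cq$.

Fix $x\notin\mathcal B$. Every heavy pair lies on some tracked response, so the model is correct on it. By induction on the layer, every admissible response is tracked. Thus $R(x,\tau)$ is linear in $\phi_x(\tau)$ on admissible responses.

Each pair on the comparator's path has true probability at least $1/C$ under $\mu(\cdot\mid x)$, of which less than $1/(2C)$ is untracked. These pairs are therefore heavy, and the comparator's response is admissible.

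**Step 2: Regression.** For each prompt, use Lemma 3 to choose admissible responses $\tau_1(x),\dots,\tau_{2d}(x)$. If none exist, use arbitrary responses throughout this step. Compare each $\tau_i$ with a fixed response $\tau_0$ at layer 1. By Lemma 1, the vector $\xi(x)$ of errors satisfies
$$\mathbb E_x\|\xi(x)\|_2^2\le2d\cdot16\varepsilon^2\le64HC\varepsilon^2.$$
Fit a linear function of $\phi_x$ to these estimates by least squares. Let $\widetilde y(x)$ maximize the fit over admissible responses.

For $x\notin\mathcal B$, the target $R(x,\tau)-R(x,\tau_0)$ is linear in $\phi_x(\tau)$. The constant causes no difficulty, because the first-layer coordinates sum to one. The error of the fit on the design is then an orthogonal projection of $\xi(x)$. By Lemma 3, its error on every admissible response is at most $\|\xi(x)\|_2$. Hence $\widetilde y(x)$ loses at most $2\|\xi(x)\|_2$, and its total expected loss outside $\mathcal B$ is at most $16\sqrt{HC}\,\varepsilon$.

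**Step 3: The remaining prompts.** Apply (7) to the links whose prompt lies in $\mathcal B$. By (5), and by (2) with $W=1$, the expectation under the square root is at most
$$C\,\mathbb E\rho(\mathcal B)+5qC^2\le7qC^2.$$
By (4), the expected loss of $y_1$ on $\mathcal B$ is at most $24\sqrt7\,HC\sqrt q\,\varepsilon\le64HC\sqrt q\,\varepsilon$.

Finally, run $\mathsf{Compare}(\widetilde y,y_1)$ and output the apparently better response on each prompt. Relative to the truly better one, this loses at most $\mathbb E_x|\widehat g-g|\le4\varepsilon$. Adding the three losses proves the theorem. ∎

### B.3 Proofs of Theorems 3 and 4

Each construction has $N$ equally likely prompts with disjoint state spaces and a fixed base policy. The environment and model of each prompt are drawn independently from one distribution. We reveal to the learner a variable $I_x$, generated with them, that includes the model for prompt $x$.

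**Lemma 4 (Concealment).** *Let $R^0(x,\cdot)$ take values in $[0,H]$ and be determined by $I_x$. Suppose that*
$$\sigma^2(I_x):=\max_\tau\mathbb E\big[(R-R^0)^2(x,\tau)\mid I_x\big]\quad\text{satisfies}\quad\mathbb E\sigma^2(I_x)\le\varepsilon^2/2.$$
*Then there is a critic satisfying Assumption 1 against which any learner with a fixed call budget has expected suboptimality at least*
$$\mathbb E\max_\tau R(x,\tau)-\mathbb E\max_\tau\mathbb E[R(x,\tau)\mid I_x]-o(1)\qquad\text{as }N\to\infty.$$

In each construction, Assumption 2 holds conditionally on the true environment. Averaging therefore yields a fixed hard environment.

**Proof of Theorem 3.** It suffices to give one instance for each of the two terms.

*The exact-state term.* Each prompt has one state per layer and $n=\lfloor C\rfloor$ actions. The model is exact and $\mu$ is uniform. Independently at each layer, one uniformly random action earns $\Delta$ and the others earn zero, where
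$$\Delta=\min\{1,\varepsilon\sqrt{n/(2H)}\}.$$
With $R^0=H\Delta/n$, we have $\sigma^2\le H\Delta^2/n\le\varepsilon^2/2$. Lemma 4 gives a gap of at least $\frac34H\Delta-o(1)=\Omega(\min\{H,\sqrt{HC}\,\varepsilon\})$.

*The transition term: construction.* Assume $q>0$, and set
$$k=\lfloor H/3\rfloor,\qquad n=\lfloor C/2\rfloor W,\qquad\kappa=\frac W{n^2}\le\frac14,\qquad\Delta=\min\Big\{1,\frac{\varepsilon}{\sqrt{6\kappa q}}\Big\}.$$
The actions are $\mathsf L_i$ and $\mathsf R_i$ for $i\in\mathbb Z_n$. An episode consists of a corridor of $k$ steps, then $k$ gadgets of two steps each, then idle steps without reward.

In the corridor, the state holds an element of the group $\Theta=(\mathbb Z_n^2)^k$, initially zero. Step $j$ adds $g_j$ regardless of the action and gives no reward. The $g_j$ are independent uniform parameters of the environment. All gadget states store the sum $\theta=((\alpha_j,\beta_j))_{j\le k}$ and a flag, which is initially on.

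Gadget $j$ has an entry state and middle states $o,z_0,\dots,z_{n-1}$. Its rules are as follows.

- At the entry, $\mathsf R_i$ earns zero and leads to $z_i$.
- At the entry, $\mathsf L_i$ earns $\Delta$. If the flag is on and $i=\alpha_j+t$ with $0\le t<W$, it leads to $z_{\beta_j+t}$. Otherwise it leads to $o$.
- At $z_i$, the action $\mathsf R_i$ earns $\Delta$. Every other right action at a middle state earns zero and turns the flag off permanently. Left actions at middle states earn zero.

The episode then moves to the next gadget.

In each gadget, $\mu$ picks a uniform action and repeats it, so it never turns the flag off. The comparator picks $t<W$ uniformly and plays $(\mathsf L_{\alpha_j+t},\mathsf R_{\beta_j+t})$. Elsewhere both policies play one fixed action. The comparator earns the maximum return $2k\Delta$ and has width $W$. Its coverage is $C_\infty=2n/W\le C$.

The model is exact outside the corridor. Independently for each corridor step $j$, with probability $\varepsilon_{\mathcal P}$, it replaces $g_j$ by a fresh uniform element. This satisfies Assumption 2. Let $I_x$ consist of the model and the set of replaced steps. Since $k\ge H/5$, the probability $q'=1-(1-\varepsilon_{\mathcal P})^k$ of at least one replacement satisfies $q/8\le q'\le q$.

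*The transition term: analysis.* If no step is replaced, then $I_x$ determines $R$, and we take $R^0=R$.

Otherwise, $\theta$ is uniform given $I_x$. Let $R^0$ be $\Delta$ times the number of gadgets in which the response either starts with a left action or plays some $(\mathsf R_i,\mathsf R_i)$. Then $R^0\le k\Delta$.

Call a play of the form $(\mathsf L_i,\mathsf R_{i'})$ in a gadget an *attempt*, and say that it succeeds if its second action is rewarded. We have $R-R^0=\Delta Z$, where $Z$ counts the successes. For a fixed response, each attempt matches its gadget's parameters with probability $\kappa$, independently across gadgets. A failed attempt turns the flag off and prevents all later successes. Thus $\Pr[Z\ge m\mid I_x]\le\kappa^m$, which gives
$$\mathbb E[Z\mid I_x]\le\tfrac13,\qquad\mathbb E[Z^2\mid I_x]\le\sum_{m\ge1}(2m-1)\kappa^m\le3\kappa.$$
Hence $\mathbb E\sigma^2\le3q\kappa\Delta^2\le\varepsilon^2/2$. Since $\kappa^{-1/2}\ge C\sqrt W/3$, Lemma 4 gives a gap of at least
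$$q'\big(k-\tfrac13\big)\Delta-o(1)=\Omega\big(H\min\{q,\ C\sqrt{qW}\,\varepsilon\}\big).\qquad∎$$

**Proof of Theorem 4.** Use the example of Section 3.2 with $(\alpha,\beta)$ uniform. Give the state shared by $\mathsf L_\alpha$ and $\mathsf R_\beta$ a fixed name $z_*$. The model redirects each first-step transition to $z_*$ independently with probability $\varepsilon_{\mathcal P}$. Let $I_x$ be this model.

Let $U$ and $V$ index the left and right actions that the model sends to $z_*$. Given $I_x$, the pair $(\alpha,\beta)$ is uniform on $U\times V$. Let $R^0$ be the return without the hidden exception, so that $R-R^0$ is the indicator of the response $(\mathsf L_\alpha,\mathsf R_\beta)$. Then $\sigma^2=1/(|U||V|)$.

The two sizes are independent and distributed as $1+\mathrm{Bin}(n-1,\varepsilon_{\mathcal P})$. Each has mean reciprocal at most $1/(n\varepsilon_{\mathcal P})$, so $\mathbb E\sigma^2\le(n\varepsilon_{\mathcal P})^{-2}$.

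Take $n\ge2/\varepsilon_{\mathcal P}$ and $\varepsilon=2/(n\varepsilon_{\mathcal P})$. For large $N$, Lemma 4 gives a gap of at least $1-\mathbb E\sigma^2-o(1)\ge1/2$. Finally, $\sqrt{C_\infty}\,\varepsilon=2\sqrt{2n}/(n\varepsilon_{\mathcal P})\le\zeta$ for large $n$. ∎

### B.4 Proofs for Supporting Lemmas

**Proof of Lemma 1.** Suppose the submitted policy chooses evenly between two suffixes with different first actions. The difference of the true advantages of these actions equals the difference of the suffix values. If the critic's errors on them are $\Delta_1$ and $\Delta_2$, then
$$\|\Delta_1-\Delta_2\|_h^2\le4\,\mathbb E_{\mu_h}\big[\tfrac12\Delta_1^2+\tfrac12\Delta_2^2\big]\le4\varepsilon^2.$$
Compare adds at most two such estimates, so its error is at most $4\varepsilon$. Clipping cannot increase the error, because $|g|\le H$. ∎

**Proof of Lemma 2.** For all real $g$ and $\widehat g$,
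$$\widehat g_+\,g\ge\tfrac12g_+^2-\tfrac12(\widehat g-g)^2.\tag{9}$$
If $g\ge0$, this follows from $\widehat g_+g\ge\widehat gg=\frac12(g^2+\widehat g^2-(\widehat g-g)^2)$. If $g<0<\widehat g$, it follows from the same identity. If both are nonpositive, the left side is zero and the right side is nonpositive.

Let $g_t$ be the true difference in round $t$. In expectation, this round increases $\mathbb E_{\mu_h}G(s(p),v^{(t)}(p))$ by $\mathbb E[(\widehat g_t)_+g_t]/H$. The total increase is at most $H$. Summing (9) and using Lemma 1 gives
$$\frac1T\sum_{t=1}^T\mathbb E\|(g_t)_+\|_h^2\le16\varepsilon^2+\frac{2H^2}{T}\le18\varepsilon^2.$$
The proposal $u^{(t)}$ is independent of $v^{(t)}$, so the left side equals $\mathbb E\|e\|_h^2$. ∎

**Proof of Lemma 3.** Work in the span of $\Phi$, and choose the list that maximizes the determinant of $\Sigma=\sum_i\phi_i\phi_i^\top$. This matrix is invertible on the span. The $2d$ numbers $\phi_i^\top\Sigma^{-1}\phi_i$ sum to at most $d$, so one of them is at most $1/2$.

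Removing the corresponding vector leaves a matrix $\Sigma'\preceq\Sigma$ with $\det\Sigma'\ge\frac12\det\Sigma$. For any $\phi\in\Phi$, maximality gives
$$\det\Sigma\ge\det(\Sigma'+\phi\phi^\top)\ge\tfrac12\det\Sigma\,\big(1+\phi^\top\Sigma^{-1}\phi\big).$$
Thus $\phi^\top\Sigma^{-1}\phi\le1$, and Cauchy–Schwarz yields $\langle\theta,\phi\rangle^2\le\theta^\top\Sigma\theta$. ∎

**Proof of Lemma 4.** On a query $\pi$, the critic returns the exact advantage for the return $R^0$ if $\mathbb E_\pi(R-R^0)^2\le\varepsilon^2$. Otherwise it returns the true advantage. The map from a return to its step-$h$ advantage is an orthogonal projection in $L^2(\pi)$, so Assumption 1 always holds.

Let $L$ be the call budget. Consider an auxiliary run in which every answer is computed from $R^0$. Its queries $\pi_1,\dots,\pi_L$ and its output depend only on $(I_x)_x$ and the learner's randomness. Its expected suboptimality is therefore at least the difference stated in the lemma.

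Condition on $(I_x)_x$ and the learner's randomness. Each $\mathbb E_{\pi_t}(R-R^0)^2$ is then an average of $N$ independent variables in $[0,H^2]$, with mean at most $N^{-1}\sum_x\sigma^2(I_x)$. The latter is itself an average of independent variables in $[0,H^2]$, with mean at most $\varepsilon^2/2$.

Apply Hoeffding's inequality with deviation $\varepsilon^2/4$ to these $L+1$ averages. With probability at least $1-(L+1)\exp(-N\varepsilon^4/(8H^4))$, every query satisfies $\mathbb E_{\pi_t}(R-R^0)^2\le\varepsilon^2$. On this event the real run coincides with the auxiliary run. Returns lie in $[0,H]$, so the two expected suboptimalities differ by $o(1)$. ∎
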